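\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newcommand{\R}{\mathbb R}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\calK}{\mathcal K}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The Detection Boundary for a Single Gaussian Mean Change\\ with Unknown Covariance in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We observe $n$ independent Gaussian vectors in $\R^p$ with a common, nonsingular and completely unknown covariance matrix, and test for one mean change at an arbitrary location. The change is measured by its energy $\rho$, the squared Mahalanobis size of the jump times the effective sample size. We determine the minimax detection boundary over all tests for every $p$. For $p\le n-4$ it is the positive root of
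\[
(n-3)\log\{1+\rho/(n-1)\}-p\log(1+\rho/p)=2\log\log n,
\]
with the exact constant when $n-p\to\infty$ and up to constants otherwise. For $p=n-3$ there is no single rate: at energy $n^{1+a}$, $0<a<1$, the maximin power converges to an explicit noncentral chi-square probability. For $p=n-2$ the boundary has order $n^3$, and for larger $p$ no energy suffices. These transitions reflect the recurrence and transience of a random walk in dimension $n-p-1$. When $p/n\to\gamma\in(0,1)$, an unregularized Hotelling scan attains the boundary, and no test lowers it even if the population eigenvalues are known to lie in $[\sigma_0,1]$ for a fixed $\sigma_0<1-\gamma$.
\end{abstract}

\section{Introduction}

The classical test for a change in a multivariate normal mean with unknown covariance maximizes Hotelling's statistic over the candidate locations; see Srivastava and Worsley \cite{sw} and James, James and Siegmund \cite{jjs}. That theory treats the dimension $p$ as fixed. For the two-sample problem, Bai and Saranadasa \cite{bs} showed that Hotelling's test loses power when $p$ is proportional to the sample size $n$. Regularized versions followed, including the ridge tests of Chen et al.\ \cite{chen} and Li et al.\ \cite{li} and the nonlinear shrinkage test of Robinson and Latimer \cite{rl}. Li and Xu \cite{lixu} brought ridge regularization to change-point scans. Since the best ridge value depends on the unknown covariance and the unknown jump, Zhao, Zhou and Feng \cite{zzf} combined the p-values of several ridge values by the Cauchy rule, and compared the result with the best single ridge value.

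These procedures all try to limit the power lost by not knowing the covariance. They leave open how much of that loss is unavoidable. With a known covariance, sharp answers are available. Measured by the energy defined in Section~2, the detection boundary is $2\log\log n$ for $p=1$; see Verzelen et al.\ \cite{vflr}, and Gao, Han and Zhang \cite{ghz} for the rate. It is $2\sqrt{p\log\log n}$ when $p/\log\log n\to\infty$, by Liu, Gao and Samworth \cite[Theorem~5]{lgs}. Corollary~9 of the latter paper allows an unknown covariance. It concerns the Euclidean size of the jump, holds up to constants, and requires $p\le cn$ and a spectral condition. For a known location, the minimax property of Hotelling's test goes back to Giri, Kiefer and Stein \cite{gks} and \v{S}alaevski\u{\i} \cite{sal}, and Wang \cite{wang} recently obtained two-sample maximin powers under spiked covariances. To our knowledge, the boundary has not been determined when the location is unknown and the covariance is unrestricted.

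We determine it for independent Gaussian observations with one change, for all $p$. The answer depends on $d=n-p-1$. For $d\ge3$ a single equation gives the boundary, with the exact constant if $d\to\infty$ and up to constants if $d$ stays bounded. The equation contains the two constants quoted above. It gives $2\sqrt{p\log\log n/(1-\gamma)}$ when $p/n\to\gamma\in(0,1)$, and the order $n(\log n)^{2/(d-2)}$ when $d$ is fixed. For $d=2$ the transition from no power to full power is spread over a continuum of powers of $n$, and we compute the limiting maximin power at each of them. For $d=1$ the order is $n^3$. Thus an unknown location, which costs an iterated logarithm when the covariance is known, can cost a power of $\log n$ or of $n$ when it is not. In the proportional regime the lower bound already holds on a class of well-conditioned covariance matrices. On that class no aggregate of ridge scans has a lower worst-case boundary than the unregularized scan.

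The main difficulty is a lower bound that applies to all tests. The Hunt--Stein theorem is not available for the full linear group, so one cannot restrict attention to affine-invariant tests. We use the triangular group, as in \cite{gks}, and build on the priors that Kiefer and Schwartz \cite{ks} introduced to prove admissibility. Appending one Gaussian coordinate to such a prior gives a likelihood ratio that depends only on Hotelling's statistic and can be placed at any energy. We then average over locations spread on a logarithmic scale, as in \cite{ghz,lgs}, but with a mesh that shrinks as the energy grows.

Section~2 describes the model and the scan test. Section~3 states the four theorems, and Section~4 discusses their scope. All proofs are in the Appendix.

\section{Problem formulation, the zero-ridge statistic and the scan test}

\subsection{Problem formulation and the zero-ridge statistic}

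Let
\begin{equation}\label{eq:model}
X_j=\mu+\delta\,1\{j>k\}+\Sigma^{1/2}Z_j,\qquad j=1,\ldots,n,
\end{equation}
where the $Z_j$ are independent $N(0,I_p)$ vectors. The vectors $\mu,\delta\in\R^p$, the location $k\in\{1,\ldots,n-1\}$ and the positive definite matrix $\Sigma$ are unknown. Put $\theta=\{k(n-k)/n\}^{1/2}\delta$ and call $\theta^T\Sigma^{-1}\theta$ the \emph{energy} of the change. We test
\[
H_0:\ \delta=0\qquad\text{against}\qquad H_1(\rho):\ \theta^T\Sigma^{-1}\theta\ge\rho.
\]
The maximin power at level $\alpha$ is
\[
\beta_n(\alpha,\rho)=\sup\Big\{\inf_{H_1(\rho)}E\varphi:\ \sup_{H_0}E\varphi\le\alpha\Big\},
\]
where $\varphi$ ranges over all tests, including randomized ones. It is nondecreasing in $\rho$ and at least $\alpha$. Throughout,
\[
N=n-1,\qquad d=N-p,\qquad \ell=\log\log n.
\]

Let $\Psi$ be an $n\times N$ matrix whose columns are an orthonormal basis of the vectors orthogonal to $(1,\ldots,1)^T$, and put $Y=(X_1,\ldots,X_n)\Psi$. Then $Y$ is independent of the sample mean, and
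\[
Y=\theta u_k^T+\Sigma^{1/2}Z.
\]
Here $Z$ is a $p\times N$ standard Gaussian matrix and $u_k\in\R^N$ is the unit vector representing the centered step at $k$. Direct calculation gives
\begin{equation}\label{eq:corr}
u_j^Tu_k=e^{-|t_j-t_k|},\qquad t_k=\tfrac12\log\{k/(n-k)\}.
\end{equation}

The ridge statistic of \cite{lixu,zzf} at location $k$ is $V_\lambda(k)=(Yu_k)^T(S_n+\lambda I_p)^{-1}Yu_k$, where $S_n=YY^T/n$. For $d\ge1$ we use its endpoint $\lambda=0$. Let $\Pi$ be the projection onto the $d$-dimensional kernel of $Y$, and define
\[
W_k=1-V_0(k)/n=\|\Pi u_k\|^2,\qquad R_k=d/W_k-N.
\]
Under $H_0$ the kernel is uniformly distributed, whatever $\Sigma$ is. If the change is at $k$ and has energy $\rho\ge0$, the classical distribution of Hotelling's statistic gives
\begin{equation}\label{eq:law}
W_k\sim\frac{\chi^2_d}{\chi^2_d+\chi^2_p(\rho)},\qquad R_k\sim\frac{d\,\chi_p^2(\rho)}{\chi_d^2}-p,
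\end{equation}
with independent chi-square variables and noncentrality parameter $\rho$. Thus $R_k$ estimates the energy.

\subsection{Scanning over a deterministic location grid}

Define
\[
I(\rho)=N\log(1+\rho/N)-p\log(1+\rho/p),\qquad J(\rho)=I(\rho)-2\log(1+\rho/N).
\]
We have $J(0)=0$, and $J'(\rho)$ has the sign of $(d-2)\rho-2p$. For $d\ge3$ the function $J$ tends to infinity, so there is a unique $\rho_*=\rho_*(n,p)>0$ with
\begin{equation}\label{eq:boundary}
J(\rho_*)=2\ell.
\end{equation}
For $d\le2$ there is no such root.

For $\Delta\in(0,1]$ and $k_0\ge1$, let $\calK(\Delta,k_0)$ be the following subset of the integers in $[k_0,n-k_0]$. Start from the smallest one, and repeatedly add the first $k$ whose $t_k$ exceeds that of the previous point by at least $\Delta$. On the $t$-scale, the gaps of this grid lie in $[\Delta,\Delta+1/k_0]$, and every integer in $[k_0,n-k_0]$ is within $\Delta$ of a grid point. The grid has at most $2\Delta^{-1}\log n$ points.

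For $d\ge3$ and a threshold $\tau\ge\rho_*$, define the scan test
\begin{equation}\label{eq:test}
\varphi_\tau=1\Big\{\max_{k\in\calK(\Delta,1)}R_k\ge\tau\Big\},\qquad
\Delta=\frac{\eta_\tau N}{N+\tau},\qquad \eta_\tau=e^{-\{J(\tau)-2\ell\}/4}.
\end{equation}
Lemma~\ref{lem:one} shows that $\Pbb(R_k\ge\tau)\le e^{-I(\tau)/2}$ under $H_0$. By the union bound, the size of $\varphi_\tau$ is at most $2\eta_\tau$ for every $\Sigma$.

\begin{remark}
The process $\Pi u_k$ behaves like a standardized random-walk bridge in $\R^d$. When $d$ is small, a strong change forces this bridge close to the origin at the true location, and a false alarm is an accidental near-return. Such a return lasts for a time of order $N/(N+\rho)$ on the $t$-scale. This explains the mesh in \eqref{eq:test} and the term $-2\log(1+\rho/N)$ in $J$. It also explains why $d=2$ is critical.
\end{remark}

\section{The detection boundary}

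All results use the following setting.

\begin{assumption}[Gaussian single-change model]\label{ass}
The data follow \eqref{eq:model}, the level $\alpha\in(0,1)$ is fixed, $n\to\infty$, and $p=p_n\ge1$ may depend on $n$.
\end{assumption}

\begin{theorem}[Boundary for $p\le n-4$]\label{thm:main}
Suppose that Assumption~\ref{ass} holds and $d\ge3$.
\begin{enumerate}
\item[(a)] If $d\to\infty$, then for every fixed $\epsilon\in(0,1)$,
\[
\beta_n\{\alpha,(1-\epsilon)\rho_*\}\to\alpha,\qquad \beta_n\{\alpha,(1+\epsilon)\rho_*\}\to1.
\]
The second limit is attained, for every $\epsilon$, by $\varphi_\tau$ with $J(\tau)=2\ell+\min(d,\ell)^{1/2}$.
\item[(b)] If $d$ is bounded, then $\beta_n(\alpha,\rho_n)\to\alpha$ when $\rho_n/\rho_*\to0$, and $\beta_n(\alpha,\rho_n)\to1$ when $\rho_n/\rho_*\to\infty$.
\end{enumerate}
\end{theorem}

Table~\ref{tab} lists the main special cases. The first two rows show that the known-covariance constants of \cite{vflr,lgs} remain valid when $p=o(n)$. In the proportional regime the boundary rises by the factor $(1-\gamma)^{-1/2}$. This is the factor that Bai and Saranadasa \cite{bs} found for Hotelling's two-sample test, and here it applies to every change-point test. The exponent $2/(d-2)$ in the third row is the one in the Dvoretzky--Erd\H{o}s rate of escape of a transient walk \cite{de}.

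\begin{table}[ht]
\centering
\caption{The detection boundary, with $d=n-p-1$ and $\ell=\log\log n$.}\label{tab}
\begin{tabular}{lll}
\toprule
Regime & Energy & Precision\\
\midrule
$p=o(\ell)$ & $2\ell$ & exact constant\\
$p/\ell\to\infty$ and $d/\ell\to\infty$ & $2\sqrt{pn\ell/d}$ & exact constant\\
$3\le d=o(\ell)$ & $e^{d/(d-2)}\,n(\log n)^{2/(d-2)}$ & order; exact constant if $d\to\infty$\\
$d=2$ & $n^{1+a}$, $0<a<1$ & exact limiting power\\
$d=1$ & $n^3$ & order\\
$d\le0$ & $\infty$ & exact for every $n$\\
\bottomrule
\end{tabular}
\end{table}

One might suspect that the lower bound relies on nearly singular covariance matrices. In the proportional regime it does not.

\begin{theorem}[Well-conditioned covariance]\label{thm:cond}
Suppose that Assumption~\ref{ass} holds, $p/n\to\gamma\in(0,1)$, and $0<\sigma_0<1-\gamma$ is fixed. Then Theorem~\ref{thm:main}(a) remains true when both hypotheses are restricted to $\sigma_0I_p\preceq\Sigma\preceq I_p$. The lower bound also holds for tests whose size on this class is $\alpha+o(1)$.
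\end{theorem}

At $\gamma=1/2$, for example, a condition number slightly above $2$ already causes the whole loss. The theorem covers any rule for selecting or aggregating ridge values, provided that the resulting test keeps its level on the class.

For the critical dimension we need the noncentral chi-square law with zero degrees of freedom \cite{siegel}. For $\nu\ge0$, let $\chi^2_\nu(\kappa)$ have moment generating function $(1-2s)^{-\nu/2}\exp\{\kappa s/(1-2s)\}$. The law $\chi_0^2(\kappa)$ has an atom of mass $e^{-\kappa/2}$ at zero and a positive density on $(0,\infty)$.

\begin{theorem}[The critical dimension $p=n-3$]\label{thm:crit}
Suppose that Assumption~\ref{ass} holds, $d=2$, and $\rho_n=n^{1+a+o(1)}$ for a fixed $a\in(0,1)$. Put $\kappa=4(1-a)/a$, and let $c_\alpha$ be the smallest $c\ge0$ with $\Pbb\{\chi_0^2(\kappa)>c\}\le\alpha$. Then
\[
\beta_n(\alpha,\rho_n)\to\Pbb\{\chi_4^2(\kappa)>c_\alpha\}.
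\]
The limit exceeds $\alpha$ for every $a\in(0,1)$, and it equals one exactly when $a\ge2/\{2-\log(1-\alpha)\}$.
\end{theorem}

Hence the exponent needed for full power depends on the level. It is about $1.975$ at level $0.05$ and about $1.743$ at level $0.5$. Multiplying the energy by any power of $\log n$ leaves the limiting power unchanged.

\begin{theorem}[Dimensions $p\ge n-2$]\label{thm:last}
Suppose that Assumption~\ref{ass} holds. If $d=1$, then $\beta_n(\alpha,\rho_n)\to\alpha$ when $\rho_n/n^3\to0$, and $\beta_n(\alpha,\rho_n)\to1$ when $\rho_n/n^3\to\infty$. If $d\le0$, then $\beta_n(\alpha,\rho)=\alpha$ for all $n$ and $\rho$.
\end{theorem}

The case $d\le0$ is the familiar impossibility of testing a mean with too few degrees of freedom. We include it to complete the list.

\section{Discussion}

The results give a benchmark for covariance-adaptive change-point tests that does not refer to a particular family of statistics. In the setting of Theorem~\ref{thm:cond}, regularization can raise power for favorable alignments of the jump with the covariance, but it cannot lower the worst-case boundary. An aggregate such as that of \cite{zzf} can be made to attain the boundary by also rejecting when $\varphi_\tau$ does. Under the Gaussian model this adds only $o(1)$ to its size.

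Several questions remain. We have assumed Gaussian data and a single change, and we have allowed the change to occur anywhere, whereas \cite{lixu,zzf} trim the ends of the sample. For $d=1$ and for fixed $d\ge3$ we obtain the order of the boundary but not the limiting power curve. For $p\ge n-1$, detection requires a restriction on the covariance or on the jump, and our results do not compare ridge methods under such restrictions.

\appendix
\section{Proofs}

The letters $c$ and $C$ denote positive constants. They may depend on $\epsilon$, and on $d$ when $d$ is fixed. Inequalities are claimed for large $n$, and $E_0$ denotes expectation under $H_0$. Put
\[
w(\rho)=\frac d{N+\rho},\qquad A(\rho)=\rho I'(\rho)=\frac{d\rho^2}{(N+\rho)(p+\rho)},\qquad D=\min(d,\ell).
\]
Thus $R_k\ge\rho$ is the event $W_k\le w(\rho)$. The function $A$ is increasing, $A\le d$, and $A(\rho)/\rho^2$ is decreasing. We drop the index of $W_k$ and $R_k$ when only one location is involved. Let $F$ be the null distribution function of $W$, which is that of $\mathrm{Beta}(d/2,p/2)$. Densities of $W$ are taken relative to this law. Every decreasing density $h$ satisfies
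\begin{equation}\label{eq:markov}
h(w)\le1/F(w).
\end{equation}

\begin{lemma}[The boundary function]\label{lem:J}
For $d\ge1$,
\begin{equation}\label{eq:Jbounds}
(d-2)\log(1+\rho/N)-d\le J(\rho)\le(d-2)\log(1+\rho/N).
\end{equation}
For $d\ge3$ we have $1+\rho_*/N\le e^3\log^2n$ and $A(\rho_*)\ge D/4$. If $d\to\infty$, then
\[
J\{(1+\epsilon)\rho_*\}\ge2\ell+cD,\qquad J\{(1-\epsilon)\rho_*\}\le2\ell-cD.
\]
In the first three rows of Table~\ref{tab}, the stated energy is asymptotically equivalent to $\rho_*$.
\end{lemma}

\begin{proof}
The identity
\begin{equation}\label{eq:Jid}
J(\rho)=(d-2)\log(1+\rho/N)-p\log\Big\{1+\frac{d\rho}{p(N+\rho)}\Big\}
\end{equation}
gives \eqref{eq:Jbounds}, and hence $\log(1+\rho_*/N)\le(2\ell+d)/(d-2)\le2\ell+3$. If $\rho_*\ge N$, then $A(\rho_*)\ge d/4$. If $\rho_*\le N$, then integrating $I'$ gives
\[
2\ell\le I(\rho_*)\le\frac{d\rho_*^2}{N(p+\rho_*)}\le2A(\rho_*).
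\]
For $\rho\ge(1-\epsilon)\rho_*$ we now have $\rho J'(\rho)\ge A(\rho)-2\ge(1-\epsilon)^2D/4-2$, and integration gives the two displayed bounds.

In the first row of the table, $J(\rho)\sim\rho$ for $\rho\asymp\ell$. In the second row, $\rho\asymp\sqrt{pn\ell/d}$ implies $\rho=o(p)$, so $J(\rho)\sim d\rho^2/(2Np)$. In the third row, $\rho_*/N\to\infty$ by \eqref{eq:Jbounds}, so the subtracted term in \eqref{eq:Jid} is $d\{1+o(1)\}$ at $\rho_*$.
\end{proof}

\begin{lemma}[Bounds at one location]\label{lem:one}
Let $d\ge1$ and $\rho>0$.
\begin{enumerate}
\item[(i)] $F\{w(\rho)\}\le e^{-I(\rho)/2}$.
\item[(ii)] If $A(\rho)\ge1$, then $F\{w(\rho)\}\ge c\,e^{-I((1+\epsilon)\rho)/2}$.
\item[(iii)] At the true location, $R$ is stochastically increasing in the energy $\rho$. If $A(\rho)\to\infty$, then $R/\rho\to1$ in probability.
\item[(iv)] If $d$ is fixed, then $F(w)\asymp(Nw)^{d/2}$ for $w\le1/N$. At the true location, $\rho W=O_p(1)$ as the energy $\rho$ tends to infinity.
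\end{enumerate}
\end{lemma}

\begin{proof}
If $\chi_p^2$ is multiplied by $1+g$ in the null version of \eqref{eq:law}, then $W$ has density $(1+g)^{d/2}(1+gw)^{-N/2}$. At $g=\rho/p$ and $w=w(\rho)$ this equals $e^{I(\rho)/2}$, so \eqref{eq:markov} gives (i).

For (ii), put $y=\log\{(1-W)/W\}=\log\{(p+R)/d\}$. Its null Lebesgue density is proportional to $W^{d/2}(1-W)^{p/2}$, and therefore equals $f_0e^{-I(R)/2}$ for $R\ge0$, where $f_0$ is its value at $R=0$. Stirling's formula gives $f_0\ge c\sqrt{pd/N}$. The interval $\rho\le R\le(1+\epsilon)\rho$ has length at least $c\rho/(p+\rho)$ on the $y$-scale. It remains to note that
\begin{equation}\label{eq:width}
\frac{pd}N\Big(\frac\rho{p+\rho}\Big)^2\ge\frac18\qquad\text{when }A(\rho)\ge1.
\end{equation}
For $\rho\ge p$ this holds because $pd/N\ge1/2$. For $\rho\le p$ the left side is at least $A(\rho)/2$.

By \eqref{eq:law}, $R-\rho=O_p\{\sqrt{p+\rho}+(p+\rho)/\sqrt d\}=O_p\{\rho/\sqrt{A(\rho)}\}$. The other claims in (iii) and (iv) follow directly from \eqref{eq:law} and the beta density.
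\end{proof}

\begin{lemma}[Passing to the grid]\label{lem:grid}
Let $d\ge3$, $\tau\ge\rho_*$ and $\eta_\tau\to0$. Consider a sequence of alternatives with $\Pbb\{R_k\ge(1+\epsilon)\tau\}\to1$ at the true location $k$, for a fixed $\epsilon>0$. Then $E\varphi_\tau\to1$.
\end{lemma}

\begin{proof}
We may assume that $k$ is not in the grid. Let $j$ be a grid point with $|t_j-t_k|\le\Delta$. Write $u_j=su_k+\sigma v$, where $v\perp u_k$ is a unit vector and $\sigma^2=1-s^2\le2\Delta$. The law of $\Pi$ is invariant under orthogonal maps that fix $u_k$. We may therefore take $v$ to be uniform on the unit sphere of $u_k^\perp$ and independent of $\Pi$. With $W=W_k$,
\[
W_j=s^2W+2s\sigma\,u_k^T\Pi v+\sigma^2v^T\Pi v.
\]
The component of $\Pi u_k$ orthogonal to $u_k$ has squared length $W(1-W)$. The conditional variance of $v^T\Pi v$ is at most $C\min(p,d)/N^2$, as one sees by considering $\Pi$ or $I_N-\Pi$. Hence
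\[
E(W_j\mid\Pi)=W+\sigma^2\frac{d-NW}{N-1},\qquad
\Var(W_j\mid\Pi)\le C\Big\{\frac{\Delta W(1-W)}N+\frac{\Delta^2pd}{N^3}\Big\}.
\]

Put $w_1=w(\tau)$ and $w_2=w\{(1+\epsilon)\tau\}$. Then $w_1-w_2\asymp d\tau/(N+\tau)^2$, while $\Delta(d/N-w_1)=\eta_\tau d\tau/(N+\tau)^2$. On the event $W\le w_2$ it follows that $w_1-E(W_j\mid\Pi)\ge(w_1-W)/2$. Both $W(1-W)/(w_1-W)^2$ and $(w_1-W)^{-2}$ increase with $W$ on $[0,w_1)$, so Chebyshev's bound is largest at $W=w_2$. On that event we obtain
\[
\Pbb(W_j>w_1\mid\Pi)\le\frac C{A(\tau)}\Big\{\eta_\tau+\eta_\tau^2\,\frac{p(N+\tau)}{N(p+\tau)}\Big\}\le\frac{C\eta_\tau}{A(\tau)}.
\]
This tends to zero because $A(\tau)\ge D/4$.
\end{proof}

For the lower bounds, suppose that $d\ge1$. Apply Gram--Schmidt to the rows of $Y$, give the resulting vectors independent random signs, and append a uniformly chosen orthonormal basis of the kernel. These $N$ rows form an orthogonal matrix $O$, which is Haar distributed under $H_0$. For a unit vector $v$, let $W(v)$ be the sum of squares of its last $d$ coordinates, so that $W_k=W(Ou_k)$.

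Let $Y=\theta u^T+Z$, with $\theta$ drawn from a prior $\pi$. The construction of $O$ commutes in law with right multiplication by orthogonal matrices. Hence $O$ has a density of the form $H_\pi(Ou)$ relative to Haar measure, where $H_\pi$ does not depend on $u$. Densities on the unit sphere, such as $H_\pi$, are taken relative to the uniform law. For a density $H$ and a set $\calK$ of $M$ locations, write
\[
L_H=\frac1M\sum_{k\in\calK}H(Ou_k).
\]

\begin{lemma}[Reduction to the sphere]\label{lem:reduce}
For every prior $\pi$, density $H$, nonempty set $\calK$ and number $z\ge0$,
\[
\beta_n(\alpha,\rho)\le z\alpha+E_0(L_H-z)_++\|H-H_\pi\|_1+\pi(\|\theta\|^2<\rho).
\]
\end{lemma}

\begin{proof}
Both hypotheses are invariant under the maps $X_j\mapsto BX_j+b$ with $B$ lower triangular and nonsingular. This group is solvable, hence amenable. By the Hunt--Stein theorem \cite{bm}, \cite[Section~8.5]{lr}, every test can be replaced by an invariant test whose maximal size is no larger and whose minimal power is no smaller. An invariant test $\varphi$ depends only on the spans of the first $i$ rows of $Y$, $i\le p$, so it is a function of $O$.

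Take $\Sigma=I_p$, draw $\theta$ from $\pi$, and draw $k$ uniformly from $\calK$. The minimal power of $\varphi$ is at most $E_0\varphi L_{H_\pi}+\pi(\|\theta\|^2<\rho)$. Finally, $E_0|L_H-L_{H_\pi}|\le\|H-H_\pi\|_1$ and $\varphi L_H\le z\varphi+(L_H-z)_+$.
\end{proof}

Part (i) of the next lemma is the construction of Kiefer and Schwartz \cite{ks}, with a shrinkage factor $q$.

\begin{lemma}[Priors with explicit likelihood ratios]\label{lem:prior}
Let $d\ge1$.
\begin{enumerate}
\item[(i)] Let $1\le r<d$ be an integer and $0<q\le1$. There are proper priors $\pi^0$ on $\Sigma$ and $\pi^1$ on $(\theta,\Sigma)$ with the following property. For every unit vector $u$, the likelihood ratio of the $\pi^1$-mixture of $\theta u^T+\Sigma^{1/2}Z$ to the $\pi^0$-mixture of $\Sigma^{1/2}Z$ is proportional to $(1-q+q\|\Pi u\|^2)^{-r/2}$.
\item[(ii)] For every $g>0$ there is a prior $\pi_g$ on $\theta$, with last coordinate $\theta_p\sim N(0,g)$, such that
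\[
H_{\pi_g}=h_g(W),\qquad h_g(w)\propto(1+gw)^{-(d+1)/2}.
\]
\item[(iii)] If $d$ is fixed, $\rho\ge N$ and $g/\rho\to\infty$, then $\pi_g(\|\theta\|^2<\rho)\to0$, the density $h_g$ gives mass $1-o(1)$ to $\{W\le1/\rho\}$, and $h_g\le C(g/N)^{d/2}$.
\item[(iv)] If $A(\rho)\to\infty$, then for each fixed $\epsilon\in(0,1)$ there is a $g$ with $\pi_g\{|\,\|\theta\|^2-\rho\,|\le\epsilon\rho\}\ge c$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $G\in\R^{p\times r}$ and $z\in\R^r$, put $\Sigma=(I_p+GG^T)^{-1}$ and $\theta=\Sigma Gz$. Let
\begin{equation}\label{eq:KS}
\pi^0(dG)\propto(\det\Sigma)^{N/2}dG,\qquad
\pi^1(dG,dz)\propto(\det\Sigma)^{N/2}\exp\Big\{\frac{\theta^T\Sigma^{-1}\theta}2-\frac{\|z\|^2}{2q}\Big\}dG\,dz.
\end{equation}
We have $\theta^T\Sigma^{-1}\theta=\|z\|^2-z^T(I_r+G^TG)^{-1}z$. The integral of the exponential over $z$ is therefore at most $(2\pi)^{r/2}(\det\Sigma)^{-1/2}$, with equality if $q=1$. For an integer $\nu\ge r$, the function $\det(I_r+G^TG)^{-(p+\nu)/2}$ is proportional to the density of $\Gamma Q^{-1/2}$, where $\Gamma$ is a $p\times r$ standard Gaussian matrix and $Q$ is an independent $\mathrm{Wishart}_r(\nu,I_r)$ matrix. Taking $\nu=d$ and $\nu=d-1$ shows that both priors are proper.

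With $y=Yu$, the $\pi^1$-mixture density of $Y$ is proportional to
\[
e^{-\tr(YY^T)/2}\iint\exp\Big\{-\frac{\tr(G^TYY^TG)}2+z^TG^Ty-\frac{\|z\|^2}{2q}\Big\}dz\,dG,
\]
and hence to $e^{-\tr(YY^T)/2}\det(YY^T-qyy^T)^{-r/2}$. The $\pi^0$-mixture density is the same expression with $q=0$. The ratio of the two determinants is $1-q+q\|\Pi u\|^2$.

(ii) Let $W'$ be the squared distance from $u$ to the span of the first $p-1$ rows. Apply (i) to these rows with $r=d$ and $q=g/(1+g)$. This is allowed because their kernel has dimension $d+1$. Multiplying them by the inverse of the lower triangular Cholesky factor of $\Sigma$ makes the covariance the identity and leaves their successive spans unchanged. We obtain a prior on $(\theta_1,\ldots,\theta_{p-1})$ under which the first $p-1$ rows of $O$ have density proportional to $(1+gW')^{-d/2}$. If $p=1$, this step is omitted and $W'=1$.

Now draw $\theta_p\sim N(0,g)$ independently. Let $\tilde u$ be the projection of $u$ onto the kernel of the first $p-1$ rows, so that $\|\tilde u\|^2=W'$. Given those rows, the projection of row $p$ onto their kernel is $N(0,I_{d+1}+g\tilde u\tilde u^T)$. Its direction $o$ satisfies $(o^T\tilde u)^2=W'-W$. Relative to the uniform law, $o$ has density
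\[
(1+gW')^{-1/2}\Big\{1-\frac{g(W'-W)}{1+gW'}\Big\}^{-(d+1)/2}=(1+gW')^{d/2}(1+gW)^{-(d+1)/2}.
\]
In the product of the two densities, the factors containing $W'$ cancel.

(iii) The first two claims follow from $\|\theta\|^2\ge\theta_p^2$ and Lemma~\ref{lem:one}(iv). For the last one, \eqref{eq:markov} gives $h_g\le2^{(d+1)/2}h_g(1/g)\le C/F(1/g)$.

(iv) Put $T=e^y=(p+R)/d$. Under $h_g$, the logarithm $\psi$ of the Lebesgue density of $y$ satisfies
\[
2\psi(y)=py-(p-1)\log(1+T)-(d+1)\log(1+g+T)+\text{constant}.
\]
This function is concave, and $|\psi''|$ changes by at most a factor $e$ over any interval of length one. Choose $g=\rho(N+\rho)/(pd+p+\rho)$. Differentiation shows that the mode $y_0$ corresponds to $R=\rho$, and that
\[
-2\psi''(y_0)=\frac{d\{pN+2p\rho+\rho^2/(d+1)\}}{(N+\rho)^2}.
\]
The right side is at least $pd/(4N)$ if $\rho\le N$, and at least $1/8$ if $\rho\ge N$.

Put $b=\epsilon\rho/\{4(p+\rho)\}$. By \eqref{eq:width}, $b^2|\psi''(y_0)|\ge c$ in both cases, so $\psi(y_0\pm b)\le\psi(y_0)-c$. Concavity then gives $\psi(y+b)\le\psi(y)-c$ for all $y\ge y_0$, and $\psi(y-b)\le\psi(y)-c$ for all $y\le y_0$. Therefore
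\[
\Pbb(|R-\rho|\le\epsilon\rho/2)\ge\Pbb(|y-y_0|\le b)\ge1-e^{-c}.
\]
By Lemma~\ref{lem:one}(iii), the energies outside $[(1-\epsilon)\rho,(1+\epsilon)\rho]$ contribute only $o(1)$ to the left side.
\end{proof}

\begin{lemma}[Variance of the location average]\label{lem:var}
Let $d\ge3$, $0<\rho\le\rho_*$, $x=N/(N+\rho)$ and $\calK=\calK(x,\sqrt n)$. Let $H$ be a density supported on $\{W\le w(\rho)\}$, and suppose that $\zeta=x\|H\|_\infty/\log n\le1$. Then, under $H_0$,
\[
\Var(L_H)\le o(1)+\begin{cases}C\zeta,&x\le\ell^{-2},\\ C\ell^3\zeta,&x>\ell^{-2}.\end{cases}
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:J}, $x\ge c/\log^2n$. Hence $M\ge cx^{-1}\log n$ and $\|H\|_\infty\le C\log^3n$. Write $H_k=H(Ou_k)$ and $s=u_j^Tu_k$.

Let $H^{(m)}$ be the spherical harmonic component of $H$ of degree $m$. The Funk--Hecke and Laplace formulas \cite{muller} give
\[
E_0H_jH_k=\sum_{m\ge0}P_m(s)\|H^{(m)}\|_2^2,\qquad P_m(s)=E\big(s+\mathrm i\sqrt{1-s^2}\,U\big)^m,
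\]
where $U$ is one coordinate of a uniform unit vector in $\R^{N-1}$. For $m\ge1$ we have $|P_m(s)|\le s+(N-1)^{-1/2}$. Pairs with $|t_j-t_k|>4\ell$ therefore have covariance at most $\|H\|_\infty\{(\log n)^{-4}+(N-1)^{-1/2}\}=o(1)$.

For the other pairs, use
\[
E_0H_jH_k\le\|H\|_\infty\,q_{jk},\qquad q_{jk}=\sup_{v:\,W(v)\le w(\rho)}\Pbb\{W_k\le w(\rho)\mid Ou_j=v\}.
\]
Their contribution to the variance is at most $C\zeta\max_j\sum_kq_{jk}$, where each sum has at most $C\ell/x$ terms. This proves the case $x>\ell^{-2}$.

Suppose that $x\le\ell^{-2}$. Then $w(\rho)\le1/2$, and \eqref{eq:Jbounds} gives $d\le C\ell$, so $p\ge3$. Given $Ou_j=v$, we have $Ou_k=sv+\sqrt{1-s^2}\,v'$ with $v'$ uniform on the unit sphere of $v^\perp$. The map from $v^\perp$ to the last $d$ coordinates has singular values $1,\ldots,1,\sqrt{1-W(v)}$. The last $d$ coordinates of $v'$ therefore have Lebesgue density at most $2(N/2\pi)^{d/2}$. A ball of radius $b$ in $\R^d$ has volume at most $(2\pi eb^2/d)^{d/2}$. Since $Nw(\rho)/d=x$, for $j\ne k$ we get
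\[
q_{jk}\le\min\Big\{1,\ 2\Big(\frac{ex}{1-s^2}\Big)^{d/2}\Big\}\le2\Big(\frac{ex}{1-s^2}\Big)^{3/2}.
\]
For the $i$th grid point on either side of $j$, we have $1-s^2\ge c\min(ix,1)$. Hence
\[
\sum_kq_{jk}\le1+C\sum_{i\le4\ell/x}(i^{-3/2}+x^{3/2})\le C(1+\ell\sqrt x)\le C.\qedhere
\]
\end{proof}

\begin{lemma}[Joint near-returns]\label{lem:joint}
Fix $d$ and $m$, and let $\Delta=\Delta_n\in(0,1]$. Let $h_1,\ldots,h_m$ be densities of $W$ supported on $[0,w_n]$, where $Nw_n=o(\Delta)$. Uniformly over these densities and over locations whose gaps $\Delta_i=t_{k_i}-t_{k_{i-1}}$ are at least $\Delta$,
\[
E_0\prod_{i=1}^mh_i(W_{k_i})=\{1+o(1)\}\prod_{i=2}^m(1-e^{-2\Delta_i})^{-d/2}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:corr}, the vectors $e_1=u_{k_1}$ and $e_i=(u_{k_i}-e^{-\Delta_i}u_{k_{i-1}})/(1-e^{-2\Delta_i})^{1/2}$ are orthonormal. The last $d$ coordinates of $Oe_1,\ldots,Oe_m$ thus form a $d\times m$ block $B$ of a Haar matrix. Its Lebesgue density is $c_N\det(I_m-B^TB)^{(N-d-m-1)/2}$, with $c_N\sim(N/2\pi)^{dm/2}$; see Eaton \cite[Chapter~7]{eaton}. If all $W_{k_i}\le w_n$, then $N\|B\|^2=o(1)$, so this density is $\{1+o(1)\}(N/2\pi)^{dm/2}$.

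Change variables to the last $d$ coordinates of the $Ou_{k_i}$, and divide by their marginal densities, each of which is $\{1+o(1)\}(N/2\pi)^{d/2}$. What remains is the Jacobian, which is the stated product.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\emph{Upper bound in (a).} With $J(\tau)=2\ell+\sqrt D$ we have $\eta_\tau\to0$, so the size tends to zero. Lemma~\ref{lem:J} gives $\tau/\rho_*\to1$ and $A(\rho_*)\to\infty$. By Lemma~\ref{lem:one}(iii), $\Pbb\{R_k\ge(1+\epsilon/2)\tau\}\to1$ along every sequence of alternatives with energy at least $(1+\epsilon)\rho_*$. Lemma~\ref{lem:grid} completes the argument.

\emph{Lower bound in (a).} Fix $\epsilon<1/10$ and put $\rho_i=(1-i\epsilon)\rho_*$. Since $\epsilon$ is arbitrary, it suffices to show that $\beta_n(\alpha,\rho_5)\to\alpha$. By Lemma~\ref{lem:prior}(iv), applied at $\rho_4$, some $\pi_g$ gives probability at least $c$ to $\{\rho_5\le\|\theta\|^2\le\rho_3\}$. Let $\pi$ be $\pi_g$ conditioned on this event. Then, by \eqref{eq:markov},
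\[
H_\pi\le Ch_g(W)\le C/F(W).
\]
By Lemma~\ref{lem:one}(iii), $H_\pi$ gives mass $1-o(1)$ to $\{\rho_6\le R\le\rho_2\}$. Let $H$ be $H_\pi$ conditioned on this set. Then $\|H-H_\pi\|_1\to0$, and Lemma~\ref{lem:one}(ii) gives $\|H\|_\infty\le Ce^{I(\rho_1)/2}$.

Apply Lemma~\ref{lem:var} with $\rho=\rho_6$. Since $x\le CN/(N+\rho_1)$, Lemma~\ref{lem:J} gives
\[
\zeta\le Ce^{J(\rho_1)/2-\ell}\le Ce^{-cD}\to0.
\]
If $x>\ell^{-2}$, then \eqref{eq:Jbounds} gives $2\ell\le d\log(1+\rho_*/N)\le Cd\log\ell$. In that case $D\ge c\ell/\log\ell$, so $\ell^3\zeta\to0$ as well. Thus $\Var(L_H)\to0$. Since $E_0L_H=1$, Lemma~\ref{lem:reduce} with $z=1$ proves the claim.

\emph{Part (b).} By passing to subsequences we may fix $d$. Then \eqref{eq:Jbounds} gives $(\rho_*/N)^{(d-2)/2}\asymp\log n$. If $\rho_n/\rho_*\to\infty$, take $\tau=\sqrt{\rho_n\rho_*}$. Then $\eta_\tau\to0$ by \eqref{eq:Jbounds}, and $\Pbb(R_k\ge2\tau)\to1$ by Lemma~\ref{lem:one}(iv), so Lemma~\ref{lem:grid} applies.

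If $\rho=\rho_n=o(\rho_*)$, we may assume by monotonicity that $\rho\ge\rho_*/\ell$, so that $x=N/(N+\rho)\le\ell^{-2}$. Let $g/\rho\to\infty$, and let $H$ be $h_g(W)$ conditioned on $\{W\le1/\rho\}$, a subset of $\{W\le w(\rho)\}$. By Lemma~\ref{lem:prior}(iii),
\[
\zeta\le C(g/\rho)^{d/2}(\rho/\rho_*)^{(d-2)/2},
\]
which tends to zero if $g/\rho$ grows slowly enough. Lemmas~\ref{lem:var} and \ref{lem:reduce}, with $\pi=\pi_g$ and $z=1$, finish the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cond}}

\begin{proof}
The upper bound is inherited from Theorem~\ref{thm:main}. The restricted problem is not invariant, so we use the proper priors \eqref{eq:KS} directly. Keep the notation $\rho_i=(1-i\epsilon)\rho_*$, and take $q=1$ and $r=\lfloor d\rho_4/p\rfloor$. Since $\rho_*\asymp\sqrt{n\ell}$, we have $r\to\infty$ and $r=o(n)$.

Under either prior, $G$ has the law of $\Gamma Q^{-1/2}$, with $\nu=d$ or $\nu=d-1$. Standard bounds on the extreme singular values of Gaussian matrices give $\|\Gamma\|_{\rm op}^2/p\to1$ and $\lambda_{\min}(Q)/d\to1$ in probability. Hence $\|G\|_{\rm op}^2\le\gamma/(1-\gamma)+o_p(1)$, and $\sigma_0I_p\preceq\Sigma\preceq I_p$ with prior probability tending to one. Under both hypotheses, give the overall mean the conditional prior $N\{0,(I_p-\Sigma)/n\}$. The sample mean is then $N(0,I_p/n)$ and independent of $Y$, so it does not enter the likelihood ratio.

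By Lemma~\ref{lem:prior}(i), the likelihood ratio for a change at $k$ is $h(W_k)$ with $h(w)\propto w^{-r/2}$. Under the alternative mixture, $W_k$ is therefore $\mathrm{Beta}\{(d-r)/2,p/2\}$, and
\[
R_k=\frac{pr}{d-r}+O_p(\sqrt n)=\rho_4\{1+o_p(1)\}.
\]
By Lemma~\ref{lem:one}(iii), the energy is at least $\rho_5$ with prior probability tending to one.

Let $H$ be $h(W)$ conditioned on $\{\rho_6\le R\le\rho_2\}$. Since $h$ is decreasing, $\|H\|_\infty\le Ce^{I(\rho_1)/2}$ as before. The matrix $O$ is Haar distributed under the null mixture, so the previous proof gives $\Var(L_H)\to0$. With $k$ uniform on the grid, the two mixtures thus have total variation distance $o(1)$. A test of size $\alpha+o(1)$ on the class rejects with probability at most $\alpha+o(1)$ under the null mixture, and hence also under the alternative mixture.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:crit}}

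The statistic below is a discrete occupation time. We find its limit by the moment method used for the exponential occupation law of planar Brownian motion \cite{kr,dk}.

\begin{proof}
Write $\rho=\rho_n$ and set
\[
x=N/\rho,\qquad\omega=(\log n)^{1/8},\qquad g=\omega\rho,\qquad\Delta=\omega^4x,\qquad k_0=(\omega^3x)^{-1}.
\]
The grid $\calK=\calK(\Delta,k_0)$ has gaps $\{1+o(1)\}\Delta$, and $M\Delta\sim(1-a)\log n$. Let $h$ be $h_g$ conditioned on $\{W\le1/\rho\}$, and put $L=M^{-1}\sum_{k\in\calK}h(W_k)$. By Lemma~\ref{lem:prior}(iii),
\[
\|h\|_\infty/M\le C\omega^5/\log n\to0.
\]
Lemma~\ref{lem:joint} applies with $w_n=\omega/\rho$. Each gap contributes the factor $1+\phi(\Delta_i)$, where $\phi(t)=(e^{2t}-1)^{-1}$.

Put $b=a/\{2(1-a)\}=2/\kappa$. For a point $t$ in the range of the grid, consider the one-sided sum
\begin{equation}\label{eq:green}
\frac1M\sum_{j\in\calK:\ t_j\ge t+\Delta}\phi(t_j-t).
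\end{equation}
Since $\int_\Delta^\infty\phi\sim\frac12\log(1/\Delta)\sim\frac a2\log n$, this sum is at most $b+o(1)$, uniformly in $t$. It equals $b+o(1)$ if $t$ is at distance at least one from the right end of the grid. The terms with $t_j-t>1$ contribute $o(1)$. The same statements hold for sums to the left.

\emph{Null limit.} In the expansion of $E_0L^m$, the terms with a repeated index total at most $m^2(\|h\|_\infty/M)E_0L^{m-1}$, which is $o(1)$ by induction on $m$. The other terms give
\[
\{1+o(1)\}\frac{m!}{M^m}\sum_{k_1<\cdots<k_m}\prod_{i=2}^m\{1+\phi(\Delta_i)\}.
\]
Expand the product. Choosing the $m-j$ gaps that carry $\phi$ divides the indices into $j$ consecutive clusters. At a cost of $o(1)$, restrict those gaps to be at most one. The first points of the clusters form an increasing $j$-tuple, and there are $\{1+o(1)\}M^j/j!$ such tuples. In all but a vanishing fraction of them, the points are more than $m$ apart from each other and from the right end. For these tuples, \eqref{eq:green} shows that the sum over the remaining points is $\{1+o(1)\}(bM)^{m-j}$. For the other tuples it is no larger. Hence
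\[
\frac{E_0L^m}{m!}\to\sum_{j=1}^m\binom{m-1}{j-1}\frac{b^{m-j}}{j!},
\]
which is the coefficient of $z^m$ in $\exp\{z/(1-bz)\}$. By the method of moments, $\kappa L$ converges in law to $\chi_0^2(\kappa)$.

\emph{Upper bound on the power.} Differentiating the moment generating function shows that $\chi_4^2(\kappa)$ has density $y/\kappa$ relative to $\chi_0^2(\kappa)$. If $c_\alpha=0$, there is nothing to prove. Otherwise $\Pbb\{\chi_0^2(\kappa)>c_\alpha\}=\alpha$. Apply Lemma~\ref{lem:reduce} with $\pi=\pi_g$, $H=h(W)$ and $z=c_\alpha/\kappa$. Since $E_0L^2$ is bounded,
\[
\limsup\beta_n(\alpha,\rho)\le\kappa^{-1}E\big[\chi_0^2(\kappa)1\{\chi_0^2(\kappa)>c_\alpha\}\big]=\Pbb\{\chi_4^2(\kappa)>c_\alpha\}.
\]

\emph{Attainment.} Fix $c'>c_\alpha$. Reject if $\kappa L>c'$, or if $W_k\le\omega/\rho$ for some $k$ with $\min(k,n-k)\le\omega k_0$. The second event has null probability at most $C\omega^2k_0x=C/\omega$. The size therefore tends to $\Pbb\{\chi_0^2(\kappa)>c'\}$, which is less than $\alpha$.

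Consider any sequence of alternatives with location $k$ and energy at least $\rho$. By Lemma~\ref{lem:one}(iv), $\Pbb(W_k\le\omega/\rho)\to1$. If $\min(k,n-k)\le\omega k_0$, the power thus tends to one. Otherwise the distance from $t_k$ to both ends of the grid tends to infinity. Passing to a subsequence, assume that the fraction of grid points to the left of $k$ tends to some $f\in[0,1]$.

The law of the kernel of $Y$ is invariant under orthogonal maps that fix $u_k$, and these act transitively on the subspaces with a given value of $W_k$. Its density relative to the null law is therefore a function of $W_k$. Conditioning on $\{W_k\le\omega/\rho\}$ changes this law by $o(1)$ in total variation and gives a density $\tilde h(W_k)$ to which Lemma~\ref{lem:joint} applies.

Let $L_-$ and $L_+$ be the parts of $L$ coming from $t_j\le t_k-\Delta$ and $t_j\ge t_k+\Delta$, so that $L\ge L_-+L_+$. Repeat the moment calculation with the additional fixed index $k$. The product of gap factors splits into a left and a right part, and on each side the gap adjacent to $k$ may now also carry $\phi$. This gives
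\[
\frac{E_0\{\tilde h(W_k)L_-^iL_+^m\}}{i!\,m!}\to a_i(f)\,a_m(1-f),\qquad a_m(f)=\sum_{j=0}^m\binom mj\frac{b^{m-j}f^j}{j!}.
\]
We have $\sum_ma_m(f)z^m=(1-bz)^{-1}\exp\{fz/(1-bz)\}$. The limiting moment generating function of $L_-+L_+$ is therefore $(1-bz)^{-2}\exp\{z/(1-bz)\}$, whatever $f$ is. So $\kappa(L_-+L_+)$ converges in law to $\chi_4^2(\kappa)$, and $\liminf\beta_n(\alpha,\rho)\ge\Pbb\{\chi_4^2(\kappa)>c'\}$. Now let $c'\downarrow c_\alpha$.

The limit is the power of the most powerful level-$\alpha$ test between two distinct laws, so it exceeds $\alpha$. It equals one exactly when $c_\alpha=0$, that is, when $1-e^{-\kappa/2}\le\alpha$. This is the stated condition on $a$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:last}}

\begin{proof}
Let $d=1$ and $\rho=\rho_n$. If $\rho/n^3\to\infty$, reject when $\min_kW_k\le(\rho n^3)^{-1/2}$. By Lemma~\ref{lem:one}(iv), the size is at most $C(n^3/\rho)^{1/4}\to0$ and the minimal power tends to one.

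Now let $\xi=(\rho/n^3)^{1/2}\to0$. By monotonicity we may assume that $\rho\ge n^{5/2}$. Take
\[
g=\rho/\xi,\qquad k_0=n\xi^{1/4},\qquad\Delta=1/k_0,\qquad\calK=\calK(\Delta,k_0).
\]
Then $M\Delta\ge c\log(1/\xi)\to\infty$. Let $H$ be $h_g(W)$ conditioned on $\{W\le1/\rho\}$. Lemma~\ref{lem:prior}(iii) gives $\|H\|_\infty\le Cn\xi^{1/2}=o(M)$. Lemma~\ref{lem:joint} applies because $N/\rho=o(\Delta)$. The function $(1-e^{-2t})^{-1/2}-1$ is decreasing and integrable on $(0,\infty)$, so
\[
E_0L_H^2\le\frac{\|H\|_\infty}M+\{1+o(1)\}\Big(1+\frac C{M\Delta}\Big)\to1.
\]
Lemma~\ref{lem:reduce} with $\pi=\pi_g$ and $z=1$ gives $\beta_n(\alpha,\rho)\to\alpha$.

Finally, let $d\le0$. As in Lemma~\ref{lem:reduce}, it suffices to consider tests that are invariant under translations and lower triangular maps. Almost surely, such a map reduces $Y$ to the Gram--Schmidt vectors of its first $N-1$ rows, followed by a unit vector orthogonal to them and by zero rows. An invariant test thus depends only on the first $N-1$ rows of $Y$. If $\Sigma=I_p$ and $\theta=(0,\ldots,0,\sqrt\rho)^T$, these rows have their null law, because $p\ge N$. The power at this alternative is at most $\alpha$.
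\end{proof}

\end{document}
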